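# TWISTED CYCLES AND THE EXACTNESS OF SCHLESINGER'S BOUND

Claude

*Autonomous unpublished manuscript*

A condition on cycles is given under which, in a fixed grammar with pairwise constraints, the minimum of the potential function equals the maximum similarity for every image. The condition is strictly weaker than perfection. For grammars with finite penalties in place of prohibitions, and with similarity terms allowed in every cell, it is also necessary. For such grammars, over alphabets of any size, it reduces to cycles with two or three symbols per cell and can be tested in polynomial time.

## THE PRESENT STATE OF THE EXACTNESS PROBLEM

In the recognition problem of Schlesinger [1] the grammar is fixed, while the similarity function changes with the image. His potential function bounds the similarity from above. His main theorem (Theorem 4 of [1]) says that the least such bound is exact for every image if the grammar is *perfect*. The bound is now known as the basic linear programming relaxation of the max-sum problem [2].

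Perfection is not necessary for exactness, and its definition refers to all subgrammars. It is natural to ask precisely which grammars are exact for every similarity function. Later work has approached this question from three sides.

1. One may fix the admissible tables and let the graph be arbitrary. Kolmogorov, Thapper and Živný [3] proved that the bound is then always exact if and only if the tables have symmetric fractional polymorphisms of all arities. The complexity of the problem with arbitrary unary terms is classified in [4, 5]. The standard exact case is supermodularity, possibly after reordering the alphabets [2, 6]. These results do not decide the question for a given grammar, since tables that fail on one graph may succeed on another.

2. One may fix the graph and let the tables be arbitrary. The arborescent structures of [1] are of this kind, and a general theory is given in [7]. Here nothing is gained from the particular tables.

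3. For a fixed graph with fixed finite tables, the answer is known when every cell has two symbols: no cycle may contain an odd number of repulsive interactions. See [8, 9, 10] for forms of this result. With three symbols the relaxation can already encode arbitrary linear programs [11]. I know of no earlier combinatorial criterion for larger alphabets.

The present article treats a fixed graph with fixed pairwise tables over arbitrary finite alphabets. It introduces one kind of obstruction, the *twisted cycle*, and proves the following.

- A grammar has no twisted cycle if and only if it is exact and remains so when any adjacencies are removed (Theorem 1).
- In Schlesinger's theorem, perfection need be required only of subgrammars that contain a twisted cycle (Theorem 2).
- If there is no twisted cycle, integer data with a finite optimum admit integer optimal potentials (Theorem 3). This can fail for perfect grammars.
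- A grammar with finite tables is exact for all similarity functions on its cells if and only if it has no twisted cycle on two symbols, and no twisted triangle or quadrilateral on three symbols (Theorem 4).
- For finite rational tables this can be decided in polynomial time (Theorem 5).

The last two results are not claimed for grammars with prohibitions. Constraints on three or more cells are not considered.

Several ideas are borrowed. Removing one constraint from a minimal counterexample is familiar from the theory of balanced matrices, and Theorems 1 and 3 are analogues of results in that theory [12, 13]. Signs attached to pairs of symbols are used in [4, 5, 6]. The passage from theta subgraphs to all cycles is standard for signed graphs [14]. The proofs use linear programming duality, Birkhoff's theorem on doubly stochastic matrices and, in Theorem 5, the disjoint paths algorithm of [15].

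## WEIGHTED GRAMMARS AND POTENTIALS

A *grammar* $G$ consists of a finite simple graph whose vertices are called *cells*, a finite nonempty alphabet $Z(t)$ for each cell $t$, and a table
$$g_{tu}:Z(t)\times Z(u)\to\mathbb R\cup\{-\infty\}$$
for each edge $tu$. We put $g_{ut}(b,a)=g_{tu}(a,b)$. A pair of symbols with a finite value is an *arc*. In [1] the tables take only the values $0$ and $-\infty$. We call a grammar *soft* if all values are finite.

A *variant* $z$ assigns a symbol $z_t\in Z(t)$ to every cell. It is *feasible* if it uses an arc on every edge. A *similarity function* $q$ is a family of functions $q_t:Z(t)\to\mathbb R$. The recognition problem is to find
$$M(q)=\max_z\Big(\sum_t q_t(z_t)+\sum_{tu}g_{tu}(z_t,z_u)\Big).$$

*Potentials* are functions $\varphi_{tu}:Z(t)\to\mathbb R$, one for each ordered pair of adjacent cells, such that
$$\varphi_{tu}(a)+\varphi_{ut}(b)\ge g_{tu}(a,b).\tag{1}$$
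The *height* of a symbol $a\in Z(t)$ is $q_t(a)+\sum_u\varphi_{tu}(a)$. The potential function $K(\varphi,q)$ is the sum, over all cells, of the greatest height in the cell. Its infimum $U(q)$ over all potentials satisfies $U(q)\ge M(q)$.

**Definition 1.** A grammar is *exact* if $U(q)=M(q)$ for every $q$. The common value may be $-\infty$.

In [1] the function $q_t$ vanishes on the description field, so exactness in our sense implies the conclusion of Theorem 4 of [1].

A *fractional variant* $(\alpha,\beta)$ consists of a probability distribution $\alpha_t$ on each alphabet and, for each edge, a *coupling* $\beta_{tu}$. This is a distribution on the arcs with marginals $\alpha_t$ and $\alpha_u$. A coupling is *optimal* if it maximizes the mean of $g_{tu}$ for the given marginals. Let $\Phi(\alpha)$ be the sum of these maxima over all edges, or $-\infty$ if some edge has no coupling. By linear programming duality,
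$$U(q)=\max_\alpha\big(q\cdot\alpha+\Phi(\alpha)\big).\tag{2}$$
When this value is finite, optimal potentials exist. By complementary slackness, an optimal fractional variant uses only symbols of greatest height, and only arcs on which (1) is an equality.

We say that $\alpha$ is *realized* if some distribution on variants has the marginals $\alpha_t$ and induces an optimal coupling on every edge.

**LEMMA 1.** *A grammar is exact if and only if every $\alpha$ with $\Phi(\alpha)>-\infty$ is realized.*

**Proof.** Let $\Psi(\alpha)$ be the greatest mean of $\sum g_{tu}$ over distributions on variants with marginals $\alpha$. Then $\Psi\le\Phi$, and a point with finite $\Phi(\alpha)$ is realized exactly when $\Psi(\alpha)=\Phi(\alpha)$. Moreover,
$$M(q)=\max_\alpha\big(q\cdot\alpha+\Psi(\alpha)\big).$$
Both $\Phi$ and $\Psi$ are concave polyhedral functions, and such a function is determined by its conjugate. Comparison with (2) shows that $U=M$ if and only if $\Phi=\Psi$. Q.E.D.

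A *subgrammar* is obtained by deleting symbols and arcs. We call it *undiminishable* if all its alphabets are nonempty and every symbol has an arc to every adjacent cell. A grammar is *perfect* if each of its undiminishable subgrammars has a feasible variant [1].

## TWISTED CYCLES

The *weight* of a bijection between sets of symbols in two adjacent cells is the sum of the table over the matched pairs.

**Definition 2.** A *twisted cycle* of length $m\ge3$ and order $k\ge2$ consists of a simple cycle of cells $t_0,t_1,\dots,t_m=t_0$ and $k$-element sets $A_i\subseteq Z(t_i)$, with $A_m=A_0$, such that:

a) for each $i$ there is exactly one bijection $A_{i-1}\to A_i$ of greatest weight, and its weight is finite;

b) the composition of these $m$ bijections is not the identity of $A_0$.

The pairs matched by these bijections are the *arcs of the twisted cycle*.

**LEMMA 2.** *If $\alpha$ is uniform on each set $A_i$ of a twisted cycle, then $\alpha$ is not realized.*

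**Proof.** By Birkhoff's theorem, the only optimal coupling on an edge of the cycle is the uniform distribution on its best bijection. Every variant in a realization would therefore place in $t_0$ a fixed point of the composition. But some symbol of $A_0$ is not fixed, and it has positive probability. Q.E.D.

Order two has a simple description. A *pair* in a cell will mean an ordered pair of distinct symbols. For pairs $d=(a,a')$ in $t$ and $d'=(b,b')$ in an adjacent cell $u$, put
$$B(d,d')=g_{tu}(a,b)+g_{tu}(a',b')-g_{tu}(a,b')-g_{tu}(a',b).$$
In a soft grammar, pairs $d_0,\dots,d_m=d_0$ along a cycle form a twisted cycle exactly when
$$\prod_{i=1}^m B(d_{i-1},d_i)<0.\tag{3}$$

## EXAMPLES OF GRAMMARS

1. An arborescent grammar has no twisted cycle. Nor does a grammar with ordered alphabets and supermodular tables. In such a grammar the increasing bijection always has greatest weight, and increasing bijections compose to the identity.

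2. Consider domino tilings of a $6\times6$ board. The symbol of a cell names a neighbor, and $t$ must name $u$ if and only if $u$ names $t$.

   For the edge $tu$, all symbols of $t$ other than $u$ are interchangeable. Condition a) therefore forces each $A_i$ to consist of the two neighbors of $t_i$ on the cycle. Every bijection exchanges "forward" and "backward", and every cycle has even length. So there is no twisted cycle.

   This grammar is not perfect. Delete all symbols that point across the boundary of a $3\times3$ corner. Every cell keeps at least two symbols, so the result is undiminishable, but nine cells cannot be tiled.

3. Take three mutually adjacent cells with symbols $x,y,z\in\{1,\dots,n\}$ and the soft tables $[x<y]$, $[x<z]$, $[y=z]$. Brackets denote indicators. For $n\ge3$ the last table is not supermodular under any orderings.

   Suppose that $k$-element sets of $x$'s, $y$'s and $z$'s satisfy a). The chosen $x_1<\dots<x_k$ divide the alphabet into $k$ gaps: the intervals $(x_j,x_{j+1}]$ and the remainder. Two $y$'s in one gap would give columns differing by a constant, contrary to a). Hence each gap contains one chosen $y$, and likewise one chosen $z$.

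   When these are identified, the first two tables agree up to constants in the columns, so they have the same best bijection. Matching $y$ to $z$ within each gap is best for the third table. The composition is the identity, so there is no twisted cycle.

4. Take as cells the four vertices and six edges of $K_4$. A vertex carries one of its incident edges, and an edge carries $0$ or $1$. For incident $t$ and $e$, require that $e$ carry $1$ exactly when $t$ carries $e$. The feasible variants are the three perfect matchings. Each triangle of $K_4$ gives a twisted cycle of length six and order two.

   Nevertheless the grammar is perfect. In an undiminishable subgrammar, the edges that retain the symbol $1$ cover all four vertices. They cannot form just a star, since its leaves would force three edges to $1$ and leave the center without a symbol. Hence they include a perfect matching, all of whose symbols and arcs survive.

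## EXACTNESS BEYOND PERFECT GRAMMARS

In this section prohibitions are allowed.

**THEOREM 1.** *A grammar has no twisted cycle if and only if every grammar obtained from it by removing a set of edges, possibly empty, is exact.*

**Proof.** If there is a twisted cycle, remove all edges outside it. The distributions of Lemma 2 then have finite $\Phi$, so the resulting grammar is not exact by Lemma 1.

For the converse, note that removing edges or symbols creates no twisted cycle. It thus suffices to prove that a grammar without twisted cycles is exact. Let $G$ be a counterexample with the least total number of edges and symbols, and fix $q$ with $U(q)>M(q)$. Clearly $G$ has an edge.

Let $\alpha$ be an extreme point of the polytope of maximizers in (2). Every symbol has positive probability, since otherwise deleting it would give a smaller counterexample. On each edge $e$ choose an optimal coupling $\beta_e$ whose support contains the supports of all optimal couplings. Regard this support as a bipartite graph on the two alphabets. Each of its connected components contains a symbol from each side. Let $k$ be the least number of components on any edge, and let it be attained on $e=tu$.

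By minimality $G-e$ is exact, so $\alpha$ is realized in $G-e$. Hence $\alpha$ is a convex combination of the indicator vectors $\chi^1,\dots,\chi^r$ of variants that use only the support of $\beta_{e'}$ on every edge $e'\ne e$. By Carathéodory's theorem we may take these vectors to be affinely independent.

We claim that $r\le k$. For $w=\sum_j\lambda_j\chi^j$ consider the equations
$$\sum_j\lambda_j=0,\qquad w_t\big(C\cap Z(t)\big)=w_u\big(C\cap Z(u)\big),\tag{4}$$
where $C$ runs over the $k$ components on $e$. The sum of the $k$ component equations holds identically, so the system has rank at most $k$. If $r>k$, it has a nonzero solution $\lambda$, and $w\ne0$ by affine independence.

On every edge there is then a signed measure $\gamma$ with marginals $w$, carried by the support of $\beta$. On an edge other than $e$, take the combination of the $r$ variants with coefficients $\lambda_j$. On $e$, solve for $\gamma$ along a spanning tree of each component; equations (4) are the conditions for this to be possible.

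For small $\varepsilon>0$, both $(\alpha,\beta)\pm\varepsilon(w,\gamma)$ are fractional variants. Their mean is optimal, so both are optimal. This contradicts the extremality of $\alpha$ and proves the claim.

Every symbol occurs in one of the $r$ variants, so every alphabet has at most $k$ symbols. Every support has at least $k$ components. It follows that on every edge the support is a bijection between two alphabets of size $k$.

This bijection is the only one of greatest weight. Otherwise a small mass could be moved from it to another bijection of at least the same weight. That would give a better coupling, or an optimal coupling with larger support.

Since there is no twisted cycle, these bijections compose to the identity around every cycle. Choose a symbol in one cell of each connected component of the graph, and propagate it by the bijections along a spanning forest. The resulting variant uses only the supports of $\alpha$ and $\beta$. By complementary slackness its value is $U(q)$, a contradiction. Q.E.D.

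In particular, Theorem 1 covers every pairwise grammar whose exactness for all $q$ follows from a condition on its tables alone, such as that of [3]. Such a condition survives the removal of edges.

The next theorem extends Theorem 4 of [1].

**THEOREM 2.** *Suppose that every undiminishable subgrammar of $G$ that contains all arcs of some twisted cycle of $G$ has a feasible variant. Then $G$ is exact.*

**Proof.** Fix $q$. We may assume that $U(q)$ is finite. Take optimal potentials $\varphi$ and an optimal fractional variant $(\alpha,\beta)$. Let $H$ consist of the symbols of positive probability, together with all arcs between them on which (1) is an equality.

By complementary slackness, $H$ contains the support of $\beta$, and every feasible variant of $H$ has value $U(q)$. In particular $H$ is undiminishable. It remains to find a feasible variant of $H$.

If $H$ has no twisted cycle, it is exact by Theorem 1. It has a fractional variant, and therefore a feasible one.

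Suppose that $H$ has a twisted cycle. By (1), the weight in $G$ of a bijection $A_{i-1}\to A_i$ is at most the sum of the potentials of that edge over the two sets. Equality holds exactly for the bijections lying in $H$. So the cycle is twisted in $G$ as well, with the same arcs, and the hypothesis applies. Q.E.D.

Every perfect grammar satisfies this hypothesis. Example 2 satisfies it without being perfect. In the absence of twisted cycles the conclusion can also be strengthened.

**THEOREM 3.** *Let $G$ have no twisted cycle. Let $q$ and all finite table values be integers, and let $M(q)$ be finite. Then there are integer potentials with $K(\varphi,q)=M(q)$.*

**Proof.** We use induction on the number of edges; without edges the assertion is trivial. Write $M=M(q)$ and choose an edge $e=tu$. Let $h(a,b)$ be the best value in $G-e$, with similarity $q$, of a variant with $z_t=a$ and $z_u=b$. It is an integer or $-\infty$.

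By Theorem 1 there are real potentials with $K=M$. Put $\xi=\varphi_{tu}$ and $\eta=\varphi_{ut}$. The remaining potentials show that the optimum of $G-e$, with $\xi$ and $\eta$ added to $q$, is at most $M$. Thus
$$g_{tu}(a,b)\le\xi(a)+\eta(b)\le M-h(a,b).\tag{5}$$
The integer $\lfloor\xi(a)\rfloor+\lceil\eta(b)\rceil$ differs from $\xi(a)+\eta(b)$ by less than one. The finite bounds in (5) are integers, so (5) also holds for $\lfloor\xi\rfloor$ and $\lceil\eta\rceil$.

Use these rounded functions as the potentials on $e$, and add them to $q$ in $G-e$. The new optimum of $G-e$ is at most $M$ by the right inequality of (5), and at least $M$ by the left one. The induction hypothesis supplies integer potentials on the other edges. Q.E.D.

Perfection does not suffice for this conclusion. In Example 4, put $q_e(1)=1$ on the edges of one triangle and $q=0$ elsewhere. All three feasible variants have value $1$. Optimal potentials must therefore make (1) tight on every arc and equalize the heights in every cell. It follows that $\varphi_{et}(0)-\varphi_{et}(1)$ is a number $y_t$ independent of $e$, and that $y_t+y_u=q_e(1)$ for $e=tu$. On the triangle this gives $y_t=1/2$.

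## A CRITERION FOR SOFT GRAMMARS

Example 4 shows that an exact grammar with prohibitions may have a twisted cycle. For soft grammars this is impossible, and only the smallest orders matter.

**THEOREM 4.** *For a soft grammar the following are equivalent:*

*1) the grammar is exact;*

*2) it has no twisted cycle;*

*3) it has no twisted cycle of order two, and no twisted cycle of order three and length three or four.*

**Proof.** In a soft grammar $\Phi$ is finite at every family of distributions. So 1) implies 2) by Lemmas 1 and 2. Theorem 1 gives the converse, and 2) trivially implies 3).

It remains to consider a twisted cycle of least order $k$, assume that $k\ge3$, and prove that $k=3$ and $m\le4$. Discard everything outside this cycle and its sets of symbols. By minimality, Theorem 1 and Lemma 1, we have the following property.

(R) If $n<k$ symbols are chosen in each cell, the uniform distributions on the chosen sets are realized.

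*Coordinates.* The restriction of a unique best bijection to a subset and its image is again a unique best bijection. By minimality, the composition around the cycle is therefore a single $k$-cycle.

We may thus name the symbols in the positions $0,1,\dots,m$ by residues modulo $k$ so that every best bijection is the identity, while the symbol named $a$ in position $m$ is the one named $a+1$ in position $0$. A variant is now a sequence $a_0,\dots,a_m$ with $a_m=a_0-1$.

Let $\ell(a,b)\in\{0,\dots,k-1\}$ be the residue of $a-b$, that is, the number of downward steps from $a$ to $b$ on the circle $\mathbb Z_k$. The total number of steps $L=\sum_i\ell(a_{i-1},a_i)$ of any variant satisfies
$$L\equiv1\pmod k.\tag{6}$$

Let the cost $c_i$ be the negative of the table between positions $i-1$ and $i$. Adding constants to rows and columns does not change the optimal couplings. The entries $(a,a)$ and $(a,a-1)$ form one cycle of length $2k$ in the bipartite graph of rows and columns. We can therefore arrange that
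$$c_i(a,a)=0,\qquad c_i(a,a-1)=\delta_i\quad\text{for all }a.$$
Here $\delta_i>0$, because the identity is the unique best bijection.

*A lower bound on the costs.* We show that
$$c_i(a,b)\ge\delta_i\,\ell(a,b).\tag{7}$$
Let $l=\ell(a,b)\ge1$ and $S=\{a,a-1,\dots,a-l+1\}$. Choose $S$ in the positions $0,\dots,i-1$ and $S-1$ in the positions $i,\dots,m$, and apply (R).

On every edge except the $i$-th, the only optimal coupling is the identity. Every variant of the realization must then go from some $s$ to $s-1$ on the $i$-th edge. Hence the shift $S\to S-1$, of cost $l\delta_i$, is a best bijection. The bijection that sends $a$ to $b=a-l$ and fixes the other elements of $S$ costs $c_i(a,b)$. This proves (7).

*Moving tokens.* Place $n<k$ tokens on a set $S_0\subset\mathbb Z_k$. At time $i$, move the tokens on a subset $D_i\subseteq S_{i-1}$ one step down, so that they again occupy $n$ distinct places $S_i$. Suppose that $S_m=S_0-1$. Then (R) applies to the sets $S_i$.

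Take any coupling of the uniform distributions on $S_{i-1}$ and $S_i$, multiplied by $n$. Route the mass of each pair $(a,b)$ along its $\ell(a,b)$ downward steps. This gives a nonnegative flow on the circle with the same divergence as the flow of the tokens. The two flows therefore differ by a constant $\theta$.

The flow of the tokens is $1$ on the steps leaving $D_i$ and $0$ on the others. It vanishes somewhere, so $\theta\ge0$. By (7) the coupling costs at least $\delta_i(|D_i|+k\theta)$, whereas the movement of the tokens costs $\delta_i|D_i|$. Thus every optimal coupling has $\theta=0$. The realization consequently has two properties:

a) at time $i$ each of its variants uses only steps $a\to a-1$ with $a\in D_i$;

b) the mean of $L$ is $\frac1n\sum_i|D_i|$.

We now choose the movements. All sets $D_i$ not mentioned are empty.

*Even $k\ge4$.* Let $S_0$ be the even residues, and move all tokens at times $1,2,3$. Then $S_m=S_0-1$. By a), every variant of the realization has $L\le3$, so $L=1$ by (6). By b), the mean of $L$ is $3$. This is a contradiction.

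*Odd $k\ge5$.* Let $S_0=\{0,2,\dots,k-1\}$, so that $n=(k+1)/2$, and put
$$D_1=S_0,\qquad D_2=\{1,3,\dots,k-2\},\qquad D_3=S_0.$$
Then $S_1=S_0-1$, $S_2=S_0$ and $S_3=S_0-1$. The only consecutive residues in $S_0$ are $k-1$ and $0$, and $D_2$ has none. By a), $L\le2+1+2<k+1$, so again $L=1$. By b), the mean of $L$ is $(3n-1)/n>1$, a contradiction.

*The case $k=3$, $m\ge5$.* Use two tokens. At each of the times $1,\dots,5$, move the token just above the empty place into it. The empty place rises by $5\equiv-1$, so $S_m=S_0-1$. By a), the token that stays must be matched to itself, so the variants of the realization are the two trajectories of the tokens. The tokens move alternately, which gives $L=3$ and $L=2$. Both values contradict (6).

Only $k=3$ with $m\le4$ remains. Q.E.D.

Neither of the two exceptional lengths can be omitted from 3). In the coordinates of the proof, take $k=3$, $m\in\{3,4\}$ and $c_i=\ell$. This is a twisted cycle of order three.

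To see that it contains none of order two, describe a two-element set by its empty place. If the empty place falls by one from one position to the next, the two bijections tie. If it stays, the best bijection moves neither token. If it rises by one, the best bijection moves one token one step. Without ties, the number of rises must be congruent to $-1$ modulo $3$, and so equals $2$. Each token then moves once and returns to its own symbol. Thus every restriction to two symbols per cell is exact, although the grammar is not.

For tables in general position the criterion takes a familiar form.

**COROLLARY.** *Let $G$ be soft, let every alphabet have at least two symbols, and let all the numbers $B(d,d')$ be nonzero. Then $G$ is exact if and only if, within each 2-connected block with at least three cells, the alphabets can be ordered so that all tables of the block are supermodular.*

**Proof.** Every cycle lies in one block, so sufficiency follows from Example 1 and Theorem 1.

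Let $G$ be exact. Any two edges $tu$, $uv$ of a block lie on a common cycle, on which the product in (3) is always positive. Vary only the pair in $u$. It follows that the injective functions
$$g_{tu}(a,\cdot)-g_{tu}(a',\cdot)\quad\text{and}\quad g_{uv}(\cdot,c)-g_{uv}(\cdot,c')$$
order $Z(u)$ in the same way or in opposite ways. Hence all such functions in the block define one order on $Z(u)$, up to reversal.

For increasing pairs, the sign of $B(d,d')$ now depends only on the edge. The product of these signs around every cycle is positive. Reversing the orders in a suitable set of cells therefore makes all the signs positive. Q.E.D.

Example 3 shows that the assumption $B\ne0$ cannot be dropped from the corollary.

## RECOGNITION OF EXACT SOFT GRAMMARS

Condition (3) concerns simple cycles, of which there may be exponentially many. They cannot be replaced by closed walks, since the product in (3) can be negative on a walk that goes back and forth along one edge. We show that polynomially many cycles suffice.

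An edge on which $B$ vanishes identically lies in no twisted cycle, and we remove all such edges. A pair $d$ in $t$ is *live* for an edge $tu$ if $B(d,d')\ne0$ for some pair $d'$ in $u$. A choice of pairs along a path or cycle is *nonzero* if $B\ne0$ on each of its edges.

**LEMMA 3.** *In a soft grammar reduced in this way, for any two edges at a cell there is a pair live for both. On a path with at least two edges, end pairs that are live for the end edges extend to a nonzero choice. Every cycle has a nonzero choice.*

**Proof.** For any two nonconstant functions $\xi,\eta$ on an alphabet, some pair of symbols is separated by both. Indeed, take $a,a'$ with $\xi(a)\ne\xi(a')$. If $\eta(a)=\eta(a')$, take $a''$ with a different value of $\eta$. The function $\xi$ separates $a''$ from $a$ or from $a'$.

A pair $d=(a,a')$ is live for $tu$ exactly when the function $g_{tu}(a,\cdot)-g_{tu}(a',\cdot)$ is nonconstant. Moreover, $B(d,d')\ne0$ exactly when this function separates $d'$. This proves the first assertion, and the second for paths with two edges.

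On a longer path, choose the pair in the second cell so that $B\ne0$ on the first edge and the pair is live for the second edge. Then use induction. For a cycle, begin and end with a pair that is live for both of its edges. Q.E.D.

A *theta* consists of three internally disjoint paths between two cells, and contains three cycles. Its *type* records the two ends and, for each path, the following data: the whole path if it has at most four edges, and otherwise its first two and last two edges. There are polynomially many types.

For any fixed number of pairs of terminals, vertex-disjoint paths joining the pairs can be found in polynomial time, or shown not to exist [15]. With at most three pairs, this finds a theta of a given type whenever one exists.

**THEOREM 5.** *There is a polynomial-time algorithm which, given a soft grammar with rational tables, either establishes that it is exact or finds a twisted cycle. The graph and the alphabets are part of the input.*

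**Proof.** Twisted cycles of order three and length at most four are found by enumeration. On any one cycle of cells, condition (3) is tested by dynamic programming over the first pair, the current pair and the sign of the product. Apply this test to:

1) all cycles of length at most six;

2) for each path on seven cells that lies on a cycle, one such cycle;

3) the three cycles of one theta of each type that occurs;

4) the fundamental cycles of a spanning forest.

Suppose that no negative product is found. By Theorem 4, it suffices to prove that no cycle has one.

*All nonzero choices on a cycle have the same sign.* By 1) we may assume that $m\ge7$. Let $d$ and $d'$ be nonzero choices. By Lemma 3 there are pairs $r_0$ and $r_j$, $2\le j\le m-2$, for which all the choices
$$(r_0,\ d'_1,\dots,d'_{j-1},\ r_j,\ d_{j+1},\dots,d_{m-1})$$
are nonzero. These lead from $d$ to $d'$, and each transition changes at most three consecutive cells.

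Suppose that the sign changes in some transition. Number the cells so that the changed ones lie among $t_2,t_3,t_4$ on a path $t_0,\dots,t_6$ of the cycle. We then have two nonzero choices of opposite signs on $t_1,\dots,t_5$, with the same end pairs. These end pairs are live for $t_0t_1$ and $t_5t_6$.

By Lemma 3 the two choices have a common nonzero completion on every cycle through $t_0,\dots,t_6$. One of the completed products is negative, so test 2) would have found it. Thus every cycle has a well-defined sign.

*In every theta the product of the three signs is positive.* By test 3), it suffices to show that this product depends only on the type.

Call a path of the theta long if it has at least five edges. In each of the two cells of a long path that are next to its ends, fix a pair live for both edges of the path at that cell. This can be done from the type alone. Join the two pairs by a nonzero choice along the middle of the path, and use this same choice in both cycles containing the path.

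What remains of each of the three cycles is determined by the type. It is either the whole cycle, or consists of paths with at least two edges whose end pairs are fixed and live. Complete it by Lemma 3, again from the type alone. In the product of the three signs, the middle of every long path occurs twice and cancels. Hence the product depends only on the type.

*Every cycle is positive.* We use induction on the number of edges of the cycle $C$ outside the spanning forest. If there is one, test 4) applies.

Otherwise, deleting these edges splits $C$ into at least two pieces. A shortest path in the forest between different pieces forms a theta with $C$. Each of the other two cycles of this theta has fewer edges outside the forest, and so is positive. Hence $C$ is positive. Q.E.D.

## LITERATURE CITED

1. M. I. Schlesinger, "Syntactic analysis of two-dimensional visual signals in the presence of noise," Kibernetika, No. 4 (1976).
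2. T. Werner, "A linear programming approach to max-sum problem: a review," IEEE Trans. Pattern Anal. Mach. Intell., 29 (2007).
3. V. Kolmogorov, J. Thapper, and S. Živný, "The power of linear programming for general-valued CSPs," SIAM J. Comput., 44 (2015); arXiv:1311.4219.
4. V. Kolmogorov and S. Živný, "The complexity of conservative valued CSPs," J. ACM, 60 (2013); arXiv:1110.2809.
5. P. Hell and A. Rafiey, "The dichotomy of minimum cost homomorphism problems for digraphs," SIAM J. Discrete Math., 26 (2012).
6. D. Schlesinger, "Exact solution of permuted submodular MinSum problems," Proc. EMMCVPR (2007).
7. C. Carbonnel, M. Romero, and S. Živný, "The complexity of general-valued CSPs seen from the other side," arXiv:1710.03148.
8. M. Padberg, "The Boolean quadric polytope: some characteristics, facets and relatives," Math. Programming, 45 (1989).
9. N. Boland, S. S. Dey, T. Kalinowski, M. Molinaro, and F. Rigterink, "Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions," Math. Programming, 162 (2017).
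10. A. Weller, "Characterizing tightness of LP relaxations by forbidding signed minors," Proc. UAI (2016).
11. D. Průša and T. Werner, "Universality of the local marginal polytope," IEEE Trans. Pattern Anal. Mach. Intell., 37 (2015).
12. C. Berge, "Balanced matrices," Math. Programming, 2 (1972).
13. D. R. Fulkerson, A. J. Hoffman, and R. Oppenheim, "On balanced matrices," Math. Programming Study, 1 (1974).
14. T. Zaslavsky, "Characterizations of signed graphs," J. Graph Theory, 5 (1981).
15. N. Robertson and P. D. Seymour, "Graph minors. XIII. The disjoint paths problem," J. Combin. Theory Ser. B, 63 (1995).
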